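# How Many Second-Layer Neurons Does a Polytope-Basis Cover Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Mammadov and Ye showed that data covered by $k$ signed convex polytopes can be classified by a three-layer ReLU network with $k$ neurons in its second hidden layer, with widths independent of the margin. We determine, up to a logarithmic factor in every dimension, how far this width can be reduced when the first hidden layer may have any margin-independent size. In the plane, six neurons suffice for every cover. In dimension three, the worst case lies between $\Omega(\sqrt k/\log k)$ and $O(\sqrt k)$. In dimension four it is $\Omega(k/\log k)$. From dimension five on it is $\Theta(k)$, and networks of any depth need $\Omega(k)$ neurons beyond the first hidden layer.

## 1. Introduction

Universal approximation guarantees that one hidden layer separates any two disjoint compact sets (Cybenko, 1989), but the width may grow as the sets approach each other. Lee, Mammadov and Ye (2024), cited below as LMY, avoid this dependence for polyhedral data. If the labels are given by a signed count of $k$ convex polytopes with $m$ faces in total, their Theorem 3.4 shows that

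$$d\overset{\sigma}{\to}m\overset{\sigma}{\to}k\to1$$

classifies the data however small the margin is. Their bounds for simplicial complexes and Betti numbers rest on this construction. So does their reading of a trained network, in which second-layer neurons stand for polytopes.

The lower bounds of LMY constrain products of widths, so a wide first layer satisfies them automatically. This leaves a question open: *does the second hidden layer have to grow with the number of polytopes, or can a wider first layer do its work?*

The answer depends sharply on the dimension.

| Dimension | Lower bound | Upper bound |
|---|---|---|
| $2$ | $1$ | $6$ |
| $3$ | $\Omega(\sqrt k/\log k)$ | $O(\sqrt k)$ |
| $4$ | $\Omega(k/\log k)$ | $k$ (LMY) |
| $\ge5$ | $k/180-2$ | $k$ (LMY) |

Our contributions are as follows.

- **Narrow second layers in low dimension.** We replace $k$ by six in the plane and by $O(\sqrt k)$ in space, where the exponent is optimal (Theorems 3.1 and 3.2).
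- **Lower bounds for every first-layer width.** The construction of LMY is optimal up to a logarithm in dimension four. From dimension five on it is optimal up to a constant, even against deeper networks (Theorems 3.3 and 3.4).
- **The source of the cost.** If the face hyperplanes are in general position, a second layer depending only on $d$ suffices (Proposition 3.5).

## 2. Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$, $\sigma(t)=\max\{0,t\}$ and $\operatorname{clip}(t)=\sigma(t)-\sigma(t-1)$. Polytopes are compact, convex and full-dimensional, and "face" means facet. A *signed sum* has coefficients $\pm1$.

A *cover* of size $k=n_P+n_Q$ is a list of polytopes $\mathcal C=\{P_1,\dots,P_{n_P},Q_1,\dots,Q_{n_Q}\}$ in $\mathbb R^d$. We write

$$F=\sum_i\mathbf 1_{P_i}-\sum_j\mathbf 1_{Q_j},\qquad X=\{F>0\}.$$

A *dataset of $\mathcal C$* is a compact set $\mathcal X$ that avoids the boundaries of these polytopes, with classes $\mathcal X_+=\mathcal X\cap X$ and $\mathcal X_-=\mathcal X\setminus X$. Thus $\mathcal C$ is a polytope-basis cover of each of its datasets in the sense of LMY.

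**Network architectures.** The architecture $d\overset{\sigma}{\to}N\overset{\sigma}{\to}r\to1$ has hidden ReLU layers of widths $N$ and $r$ and an affine output. Following LMY, it is *feasible on $\mathcal X$* if some choice of weights gives a positive output on $\mathcal X_+$ and a negative output on $\mathcal X_-$.

**Definition 2.1.** Let $r(\mathcal C)$ be the least $r$ for which there is an $N$ such that $d\overset{\sigma}{\to}N\overset{\sigma}{\to}r\to1$ is feasible on every dataset of $\mathcal C$. Let $R_d(k)$ be the maximum of $r(\mathcal C)$ over covers of size at most $k$ in $\mathbb R^d$.

The width $N$ may depend arbitrarily on the cover. The weights are unbounded and may depend on the dataset.

If $P=\bigcap_i\{\ell_i\le0\}$, then $\sigma(1-M\sum_i\sigma(\ell_i))$ equals $\mathbf 1_P$ on a given dataset once $M$ is large. This recovers the bound $R_d(k)\le k$ of LMY. Replacing each $P$ by $P\times[-1,1]$ shows that $R_d(k)$ is nondecreasing in $d$.

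## 3. Main Contributions

### 3.1 Reducing the Second Layer

In the plane, the second layer need not reflect the number of polygons, components or holes.

**Theorem 3.1.** *Every cover in $\mathbb R^2$ has $r(\mathcal C)\le6$.*

*Proof sketch.* As the margin shrinks, a first layer of fixed width can imitate a linear combination of half-plane indicators. Such a combination has a constant jump along each line, and around each point it is an odd function plus a constant. We accommodate the first restriction with two functions, one for each direction of the jump. We accommodate the second by replacing each of these with three functions, each responsible for less than half of the directions at a vertex. The full proof is in Appendix B.2.

In space, the second layer must grow, but only like a square root.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, for $k\ge2$,*

$$c\,\frac{\sqrt k}{\log k}\le R_3(k)\le C\sqrt k .$$

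The proof is in Appendix B.3. Near a line shared by many faces, the labels form a matrix indexed by the position along the line and the direction away from it. Both bounds come from this matrix.

### 3.2 Limits of the Reduction

In dimension four the shared line becomes a plane. There, a single convex polygon can select any subset of a set of points in convex position, and the square-root saving disappears.

**Theorem 3.3.** *$R_4(k)=\Omega(k/\log k)$. This holds even for covers with $n_Q=0$ whose polytopes have disjoint interiors.*

One more dimension removes both the logarithm and the restriction on depth.

**Theorem 3.4.** *For $d\ge5$ and $k\ge4$ there is a cover $\mathcal C$ of size at most $k$ in $\mathbb R^d$ with the following property. For every $N$ there is a finite dataset of $\mathcal C$ such that any ReLU network that classifies it with $N$ first-layer neurons has at least $k/180-2$ further hidden neurons. Any depth and any skip connections are allowed. In particular, $R_d(k)=\Theta(k)$.*

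The proofs are in Appendices B.4 and B.5. All our hard covers have many faces through a common flat. Some coincidence of this kind is necessary, as we show in Appendix B.6.

**Proposition 3.5.** *If no $d+1$ distinct face hyperplanes of $\mathcal C$ share a point, then $r(\mathcal C)\le4(d+1)(5d+2)2^d+1$.*

## 4. Conclusion

One second-layer neuron per polytope is far more than necessary in dimensions two and three. It is nearly optimal in dimension four, and optimal up to a constant in all higher dimensions.

**Limitations and future work.** Logarithmic gaps remain for $d=3,4$, and we do not know whether six is optimal in the plane. In our upper bounds the first-layer width depends on the shape of the cover, and we do not estimate it. Our hard datasets have margins at least exponentially small in $N$, so the lower bounds concern margin-independent guarantees such as those of LMY.

## Appendix A. Related Works

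**Polyhedral regions and two hidden layers.** LMY build on Lee and Ye (2023). Jin (2024) similarly spends one second-layer neuron on each cell of a mesh. For threshold units, Brightwell et al. (1996) describe local and global obstructions to using a single hidden layer in the plane. Khalife et al. (2021) show that two hidden threshold layers always suffice, and they bound the total size from both sides.

**Exact ReLU representation.** Two hidden layers represent every continuous piecewise linear function (Brunck et al., 2026; Zimmermann, 2026). For the maximum function, the method of Safran (2026) gives lower bounds on the first layer. Zimmermann lists a growing lower bound on the second layer as open. Our bounds concern different functions and do not settle that question.

**Borrowed techniques.** Fixing gates one at a time on shrinking rectangles is classical for threshold circuits (Roychowdhury et al., 1994). Mukherjee and Basu (2017) apply rank arguments to ReLU networks under restrictions on the weights. Lemma C.1 uses the hemispherical transform (Rubin, 1999), and Lemma C.2 adapts the partition of Overmars and Yap (1991). Repairing thin error regions with shifted copies appears in Lu et al. (2021). The staggered grids in Appendix B.6 come from proofs of Kolmogorov's superposition theorem (see Ostrand, 1965).

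**Our contributions.** We know of no earlier sublinear upper bound and no earlier growing lower bound on $R_d(k)$ for any fixed $d\ge2$.

## Appendix B. Proofs

### B.1 Tools for the upper bounds

In the upper bounds, auxiliary functions are considered almost everywhere. "Continuous" then means equal almost everywhere to a continuous function. "Near a set" means in a neighborhood of each of its points.

We rescale so that $\overline X\subset(-1,1)^d$ and put

$$b(x)=\sum_i\big(\sigma(x_i-1)+\sigma(-x_i-1)\big).$$

This function vanishes on $X$ and is at least $1$ outside $[-2,2]^d$.

A *step sum* is a constant plus a finite linear combination of half-space indicators. Let $\mathcal S$ be the linear space of functions that are, on every bounded set, $L^\infty$ limits of step sums. It contains all continuous functions (Lemma C.1).

Let $d\in\{2,3\}$, and let $H$ range over the face hyperplanes, with open sides $H^\pm$. A *flat* is a nonempty intersection of such hyperplanes, and a *vertex* is a flat of dimension zero. A *chamber* is a component of the complement of the hyperplanes.

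For a flat $E$, let $E^\circ$ be the set of its points that lie in no smaller flat. Let $\pi_E$ be the orthogonal projection onto $E$, and let $u_E(x)$ be the unit vector along $x-\pi_Ex$. Define

$$q_E(x)=\frac{\operatorname{dist}(x,E)}{\min\{1,\ \min_{H\not\supset E}\operatorname{dist}(x,H)\}},\qquad \chi_E=\operatorname{clip}(2-4q_E),\qquad \chi'_E=\operatorname{clip}(2-8q_E).$$

The map $q_E$ takes values in $[0,\infty]$ and is continuous off $E\setminus E^\circ$. The cutoffs $\chi_E,\chi'_E$ have the following properties.

- **(C1)** Both equal $1$ near $E^\circ$ and vanish where $q_E\ge1/2$. Also $\chi_E=1$ wherever $\chi'_E>0$.
- **(C2)** Let $G$ be another flat. If $G\subsetneq E$, both are functions of $u_G$ near $G^\circ$, since the minimum is then attained by hyperplanes containing $G$. If neither flat contains the other, both vanish near $G^\circ$, since $q_E=\infty$ on $G^\circ$.
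- **(C3)** For distinct flats $E,E'$ of equal dimension, $\{q_E<1\}$ and $\{q_{E'}<1\}$ are disjoint. Indeed, some $H$ contains $E'$ but not $E$, so $q_E(x)<1$ forces $\operatorname{dist}(x,E)<\operatorname{dist}(x,E')$.
- **(C4)** If $q_E(x)<1$, then $x$ and $\pi_Ex$ lie strictly on the same side of every $H\not\supset E$.

The next lemma removes the singularities along all flats of one codimension at a constant cost.

**Lemma B.1.** *Let $2\le c\le d\le3$. Let $h=g+f$ be bounded, where $g\in\mathcal S$ and $f$ is continuous off the flats of codimension $c$. Suppose each such flat $E$ has a function $\theta_E$ for which $f-\theta_E(u_E)$ is continuous near $E^\circ$. Then there are bounded functions $h_I\le h$, indexed by $\emptyset\ne I\subseteq[c+1]$, with these properties.*

1. *$\operatorname{clip}(h)=\sum_I(-1)^{|I|+1}\operatorname{clip}(h_I)$.*
2. *Every point off the flats of codimension $c$ has a neighborhood on which $h_{\{a\}}=h$ for some $a$.*
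3. *If $c=d$, then $h_I\in\mathcal S$. If $(c,d)=(2,3)$ and $f$ is a function of $u_p$ near each vertex $p$, then $h_I$ satisfies the hypotheses with $c=3$.*

*Proof.* Each $\theta_E$ is continuous, because near a point of $E^\circ$ the function $f$ is continuous off $E$. Identify each unit normal sphere with $S^{c-1}$.

Let $v_1,\dots,v_{c+1}$ be the vertices of an inscribed regular simplex. Every unit vector $u$ has $\langle u,v_a\rangle\ge1/c>1/4$ for some $a$. With $M\ge\sup|h|$, put

$$\psi_a(u)=M\operatorname{clip}(2-8\langle u,v_a\rangle),\qquad \beta_a(u)=\operatorname{clip}(\tfrac12-4\langle u,v_a\rangle).$$

Both vanish when $\langle u,v_a\rangle\ge1/4$. Moreover $\beta_a(u)+\beta_a(-u)=1$, and $\beta_a(u)>0$ implies $\psi_a(u)=M$.

Fix $I$, and let $\psi_I=\max_{a\in I}\psi_a$ and $\omega_E=\theta_E-\psi_I$. Choose $K\ge\max_E\sup|\omega_E|$ and set

$$\kappa_E(u)=\beta_{\min I}(u)\big(\omega_E(u)+\omega_E(-u)+2K\big)\ge0.$$

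Then $o_E=\omega_E-\kappa_E+K$ is odd. Summing over flats of codimension $c$, define

$$h_I=h-\sum_E\big(\chi_E\,\psi_I(u_E)+\chi'_E\,\kappa_E(u_E)\big).$$

(1) By (C3), at most one $E$ contributes at a given point. Where $\chi'_E\kappa_E>0$ we have $\chi_E\psi_I=M$, so the term with $\kappa_E$ does not affect $\operatorname{clip}(h_I)$. Choose $a$ with $\psi_a(u_E)=0$. For nonempty $I\not\ni a$, the terms for $I$ and $I\cup\{a\}$ cancel. The remaining term, for $\{a\}$, is $\operatorname{clip}(h)$.

(2) Near such a point $z$, at most one $E$ contributes, by (C1) and (C3). Choose $a$ with $\langle u_E(z),v_a\rangle>1/4$.

(3) Write $h_I=g_I+f_I$ with $g_I=g+\sum_Eo_E(u_E)$. By Lemma C.1, $g_I\in\mathcal S$. Near $E^\circ$, the terms that $E$ subtracts from $f$ add up to $\theta_E(u_E)+K$, and the terms of the other flats are continuous. So $f_I$ is continuous off the flats of codimension $c+1$.

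If $c=d$, this means that $f_I$ is continuous everywhere. In the other case, consider a vertex $p$. Near $p$, the lines through $p$ contribute functions of $u_p$ by (C2), and the remaining lines contribute continuous functions. ∎

### B.2 Proof of Theorem 3.1

Replace $X$ by the interior of the closure of the union of its chambers. This changes no label in any dataset.

**Step 1: constant jumps.** On $H^\circ$, let $(e^+,e^-)$ be the values of $\mathbf 1_X$ on the two sides of the line $H$, and put $A_H=e^+(1+e^-)$. Define

$$h^+=\Big(1-\sum_H\chi_H\Big)\mathbf 1_X+\sum_H\chi_H\,\big(A_H\circ\pi_H-\mathbf 1_{H^-}\big).$$

The last bracket takes the following values.

| Type $(e^+,e^-)$ | $(1,1)$ | $(1,0)$ | $(0,0)$ | $(0,1)$ |
|---|---|---|---|---|
| Values on $(H^+,H^-)$ | $(2,1)$ | $(1,0)$ | $(0,-1)$ | $(0,-1)$ |

By (C3) and (C4), $h^+\le0$ off $X$. Also $h^+\ge1$ on $X$, except where $\chi_H(x)>0$ and $\pi_Hx$ has type $(0,1)$.

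Define $h^-$ in the same way with all sides exchanged. Its exceptional type is $(1,0)$. Hence every non-vertex point of $X$ has a neighborhood on which $h^+\ge1$ or one on which $h^-\ge1$.

**Step 2: six functions.** The function $h^\pm-\sum_H\mathbf 1_{H^\pm}$ is continuous off the vertices, and it is a function of $u_p$ near each vertex $p$. Apply Lemma B.1 with $c=2$ to $h^+$ and $h^-$, keeping only the singletons $I$. This gives bounded functions $g_1,\dots,g_6\in\mathcal S$.

Add to $g_1$ a large nonnegative continuous bump, supported in $X$, at each vertex that lies in $X$. Now all $g_j\le0$ off $X$, and every point of $X$ has a neighborhood on which some $g_j\ge1$.

Choose step sums $s_j$ within $1/4$ of $g_j$ on $[-3,3]^2$. They depend only on the cover.

**Step 3: the network.** Fix a dataset. By compactness there is $\varepsilon<1$ such that the $\varepsilon$-disc around each point of $\mathcal X_-$ misses $X$, and on the $\varepsilon$-disc around each point of $\mathcal X_+$ some $g_j\ge1$.

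Let $\mu$ be the planar projection of the uniform probability measure on the sphere of radius $\varepsilon$ about $0$ in $\mathbb R^3$. It is absolutely continuous. By Archimedes' theorem, its one-dimensional marginals are uniform on $[-\varepsilon,\varepsilon]$. So for affine $\ell$ with unit gradient,

$$\mathbf 1_{\{\ell>0\}}*\mu=\operatorname{clip}\Big(\frac12+\frac{\ell}{2\varepsilon}\Big).$$

Thus $s_j*\mu$ uses two first-layer neurons per half-plane, whatever $\varepsilon$ is. With $\lambda\ge\max_j\sup|s_j|$, the network

$$\mathcal N=\sum_{j=1}^6\sigma\big(s_j*\mu-\tfrac14-\lambda b\big)-\tfrac14$$

is at least $1/4$ on $\mathcal X_+$ and equals $-1/4$ on $\mathcal X_-$. ∎

### B.3 Proof of Theorem 3.2

#### The upper bound

Here a *line* is a one-dimensional flat. Call a bounded function $h$ *tame* if:

- its restriction to each chamber extends continuously to the closure of the chamber minus the lines;
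- near each vertex $p$ it is a function of $u_p$.

Tame functions are closed under composition with continuous maps of finitely many variables. They include the functions that are constant on chambers and the cutoffs of lines and planes.

Call a tame function *additive* if each line $L$ has a function $\theta_L$ such that $h-\theta_L(u_L)$ is continuous near $L^\circ$. Additive functions form a linear space. This space contains each $\mathbf 1_{H^\pm}$ and every tame function that vanishes near all the sets $L^\circ$.

**Step 1.** *If $h$ is additive, then $\operatorname{clip}(h)$ is a signed sum of $315$ functions $\operatorname{clip}(g)$ with $g\in\mathcal S$.*

For an additive function $f$, let $j_H$ be its limit from $H^+$ minus its limit from $H^-$. This is a bounded continuous function on $H^\circ$, and near a vertex $p\in H$ it is a function of $u_p$. For a line $L\subset H$, it equals near $L^\circ$ a jump of $\theta_L$, which depends only on the half of $H\setminus L$.

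By (C2) and (C4), it follows that

$$\chi\,\mathbf 1_{H^\pm}\,(w-j_H\circ\pi_H),\qquad \chi\in\{\chi_H,\chi_H'\},\quad w\in\mathbb R, \tag{1}$$

is additive. Taking $f=0$ shows that $\psi_\pm=M\sum_H\chi_H\mathbf 1_{H^\pm}$ is additive, where $M\ge\sup|h|$. By (C3), $\psi_+\psi_-=0$, so

$$\operatorname{clip}(h)=\operatorname{clip}(h-\psi_+)+\operatorname{clip}(h-\psi_-)-\operatorname{clip}(h-\psi_+-\psi_-).$$

Let $f$ be one of the three arguments on the right. After exchanging all sides if necessary, $f\le0$ on $H^-\cap\{\chi'_H>0\}$ for every $H$. Take $w\ge\max_H\sup|j_H|$ and put

$$\tilde f=f-\sum_H\chi'_H\,\mathbf 1_{H^-}\,(w-j_H\circ\pi_H).$$

We have lowered only nonpositive values, so $\operatorname{clip}(\tilde f)=\operatorname{clip}(f)$. The function $\tilde f$ is additive by (1), and its jump across every plane is $w$. Hence $\tilde f-w\sum_H\mathbf 1_{H^+}$ is additive and continuous off the lines.

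Apply Lemma B.1 to $\tilde f$ with $c=2$, and then to each resulting function with $c=3$. The total number of terms is $3\cdot7\cdot15=315$.

**Step 2: the matrix at a line.** The *edges* of $L$ are the components of $L^\circ$. Its *sectors* are the regions cut out by the planes containing $L$. To a point $x$ off the planes with $q_L(x)<1$, assign the edge $t$ containing $\pi_Lx$ and the sector $s$ containing $x$. By (C4), the pair $(t,s)$ depends only on the chamber of $x$.

Such an $x$ lies in a polytope of the cover exactly when two conditions hold:

- $t$ satisfies the inequalities of the polytope whose planes do not contain $L$;
- $s$ satisfies the remaining inequalities.

By convexity, these select an interval of edges and a cyclic interval of sectors. Cut the cyclic order at one place. As a function of $(t,s)$, $F$ is then a signed sum of at most $K=2k$ rectangle indicators.

Lemma C.2 partitions its positive entries into $n=2\lceil2\sqrt K\rceil$ sets

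$$\{(t,s):1\le\tau_{L,j}(t)+\theta_{L,j}(s)\le K\},\qquad j\in[n].$$

**Step 3: all lines at once.** Put

$$h_j=\sum_L\chi_L\,\big(\tau_{L,j}(t)+\theta_{L,j}(s)\big),\qquad w_j=\operatorname{clip}(h_j)-\operatorname{clip}(h_j-K).$$

On each chamber, $h_j$ is a linear combination of the cutoffs, so it is tame. Near $L^\circ$ it equals $\tau_{L,j}(t)+\theta_{L,j}(s)$, so it is additive. The function $w_j$ takes values in $[0,1]$, and near $L^\circ$ it is the indicator of the $j$th set above.

Therefore the tame functions

$$e_j=(1-\mathbf 1_X)\,w_j,\qquad e_0=\mathbf 1_X\Big(1-\sum_jw_j\Big)$$

vanish near every $L^\circ$ and are additive. Define

$$f_0=\operatorname{clip}(e_0),\qquad f_j=w_j-\operatorname{clip}(e_j)=\mathbf 1_Xw_j .$$

These $n+1$ functions are nonnegative, vanish off $X$, and sum to at least $1$ on $X$. By Step 1, each is a signed sum of at most $945$ functions $\operatorname{clip}(g)$ with $g\in\mathcal S$. Lemma C.3 gives $r(\mathcal C)=O(n)=O(\sqrt k)$. ∎

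#### The lower bound

Let $Y\subset\mathbb R^{d_1}$ and $U\subset\mathbb R^{d_2}$ be finite, with $d_1+d_2=d$. A cover *displays* a matrix $S\in\{\pm\}^{Y\times U}$ if there is $\eta>0$ with the following property. Whenever $|\xi|,|\zeta|<\eta$ and $0<\rho\le1$, each point of the *grid*

$$x_{yu}=\big(y+\xi,\ \rho(u+\zeta)\big),\qquad y\in Y,\ u\in U,$$

avoids all polytope boundaries and has label $S_{yu}$.

Call a real matrix *split* if it has the form $G_{yu}=A_y(u)+B_u(y)$ with all $A_y,B_u$ affine. Split matrices have rank at most $d+2$. They form a linear space of dimension at most $(d_2+1)|Y|+(d_1+1)|U|$.

Suppose a cover displays $S$. For every $N$, Lemma C.4 provides a finite dataset in which any $N$ first-layer neurons have split outputs on some grid. If $d\overset{\sigma}{\to}N\overset{\sigma}{\to}r\to1$ is feasible on that dataset, then

$$S=\operatorname{sign}\Big(c_0+\sum_{j=1}^rc_j\,\sigma(G_j)\Big)\quad\text{with all }G_j\text{ split}. \tag{2}$$

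We count such matrices when $|Y|=|U|=n$ and $d_1,d_2\le2$. The positivity sets of a $D$-dimensional space of functions have VC dimension at most $D$. By Sauer's lemma, there are at most $(n^2+1)^D$ of them on $n^2$ points.

So there are at most $(n^2+1)^{6nr}$ choices for the sets $\{G_j>0\}$. Once these are fixed, the expression in (2) lies in a space of dimension at most $6nr+1$. At most $(n^2+1)^{12nr+1}$ matrices therefore have the form (2). There are $2^{n^2}$ sign matrices, so

$$\text{some }S\text{ requires }r=\Omega(n/\log n)\text{ in (2)}. \tag{3}$$

Now take $n=\lfloor\sqrt k\rfloor$ and $Y=[n]\subset\mathbb R$, and let $U$ consist of $n$ points of the unit circle. Choose thin triangles $T_u$ with a vertex at $0$ and with $u$ in the interior, meeting each other only at $0$. The at most $k$ prisms

$$[y-\tfrac13,\,y+\tfrac13]\times T_u\qquad(S_{yu}=+),$$

all counted positively, display any prescribed $S$. The bound follows from (3). ∎

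### B.4 Proof of Theorem 3.3

Let $Y$ be a finite subset of the unit circle. For each nonempty $A\subseteq Y$, a slight enlargement of $\operatorname{conv}A$ is a polygon $\Pi_A$ that contains $A$ in its interior and misses $Y\setminus A$.

Take $|Y|=|U|=k$, with $U$ and $T_u$ as above. Given $S$, let $A(u)=\{y:S_{yu}=+\}$. The polytopes $\Pi_{A(u)}\times T_u$ with $A(u)\ne\emptyset$ have disjoint interiors and display $S$. There are at most $k$ of them, so (3) applies with $n=k$. ∎

### B.5 Proof of Theorem 3.4

We use two published results.

- **Alon et al. (2005, Theorem 1.3).** Finite multisets $V,W\subset\mathbb R^D$ have subsets $V',W'$, each of relative size at least $2^{-D-1}$, such that $\langle v,w\rangle\ge0$ on all of $V'\times W'$ or $\langle v,w\rangle<0$ on all of it.
- **McDiarmid (1989).** If $f:\{\pm1\}^n\to\mathbb R$ changes by at most $1$ when one coordinate changes, then each of the events $f\ge\mathbb Ef+t$ and $f\le\mathbb Ef-t$ has uniform probability at most $e^{-2t^2/n}$.

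**The cover.** By taking prisms, it suffices to treat $d=5$. Let $n=\lfloor k/4\rfloor$. Choose distinct points $y_a$ on the unit circle for $a\in\{\pm1\}^n$, and let $Y=\{y_a\}$ and $U=Y\times\{1\}\subset\mathbb R^3$.

For $i\in[n]$ and $s=\pm1$, let $\Pi_{i,s}$ be the polygon of B.4 for the set $\{y_a:a_i=s\}$. Let $\widehat\Pi_{i,s}$ be the pyramid with apex $0$ and base $2(\Pi_{i,s}\times\{1\})$. The cover consists of the $4n$ polytopes $\Pi_{i,s}\times\widehat\Pi_{i,s'}$, each counted with sign $ss'$.

At the grid point indexed by $(a,a')$ we have $F=\langle a,a'\rangle$. So the cover displays the matrix that is positive exactly when $\langle a,a'\rangle>0$.

**Fixing the neurons.** Take the dataset of Lemma C.4 and a network that classifies it with $r$ hidden neurons outside the first layer. On some grid, all first-layer outputs are split. So are the constants and the input coordinates.

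Process the other neurons in topological order. We maintain a rectangle $A\times A'$, with $A,A'\subseteq\{\pm1\}^n$, on which every processed neuron agrees with a split matrix.

On this rectangle the next preactivation agrees with a split matrix, so it has rank at most $7$. By the theorem of Alon et al., we can keep a $2^{-8}$ fraction of each side so that the preactivation is everywhere nonnegative or everywhere negative. The neuron then equals its preactivation or zero, and both are split.

Apply the same step to the output. We obtain sets $A,A'$ of density at least $2^{-8(r+1)}$ such that the label is constant on $A\times A'$.

**Such rectangles are small.** If the label is negative, $A$ and $A'$ are at Hamming distance at least $n/2$. If it is positive, the same holds for $A$ and $-A'$.

Apply McDiarmid's inequality to $f=\operatorname{dist}(\cdot,A)$ with $t=n/4$. If $\mathbb Ef\ge n/4$, then $A$ has density at most $e^{-n/8}$. Otherwise $A'$ does. Hence $r+1\ge n/(64\ln2)\ge n/45$, which gives $r\ge k/180-2$. ∎

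### B.6 Proof of Proposition 3.5

Take $d+1$ cubical grids of side $s$, shifted by $as(1,\dots,1)/(d+1)$ for $a=0,\dots,d$. Each coordinate of a point is at distance less than $s/(2d+2)$ from the walls of at most one grid. So in some grid the point is at least that far from all walls.

By compactness, for small $s$ every cube meeting $\overline X$ meets at most $d$ face hyperplanes, and hence at most $2^d$ chambers. For each such cube $V$, choose a continuous $\phi_V$ with values in $[0,1]$ and compact support in the interior of $V$. Let it equal $1$ at the points of $V$ at distance at least $s/(2d+2)$ from the walls.

The step sum $z=\sum_i2^i\mathbf 1_{H_i^+}$ takes distinct integer values on distinct chambers. For a grid $a$ and an index $j\in[2^d]$, let $\phi$ be the sum of $\phi_V$ over the cubes of that grid that meet at least $j$ chambers contained in $X$. These summands have disjoint compact supports. So there is a continuous $\tau$ that equals, on each support, the value of $z$ on the $j$th such chamber. Then

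$$f_{a,j}=\operatorname{clip}(z-\tau+\phi)-\operatorname{clip}(z-\tau)=\phi\,\mathbf 1_{\{z=\tau\}}.$$

These functions satisfy Lemma C.3 with $C=2$ and $J=(d+1)2^d$. ∎

## Appendix C. Additional Lemmas

**Lemma C.1.** *The space $\mathcal S$ contains every continuous function. It also contains $o(u_E)$ whenever $E$ has codimension $2$ or $3$ and $o$ is odd and continuous.*

*Proof.* On a bounded set, a continuous function is a uniform limit of sums of continuous ridge functions (Cybenko, 1989). Each ridge function is in turn a uniform limit of step sums.

For the second claim, by density we may assume that $o$ is a spherical harmonic of odd degree $l$. The Funk–Hecke formula gives

$$\int\operatorname{sign}\langle u,v\rangle\,o(v)\,dv=\lambda_l\,o(u).$$

On the circle, $\lambda_l=4\sin(l\pi/2)/l\ne0$. On the two-sphere, $\lambda_l=4\pi(P_{l-1}(0)-P_{l+1}(0))/(2l+1)$. This is nonzero because the two Legendre values have opposite signs.

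Partition the sphere into cells of diameter at most $\delta$, and on each cell freeze $v$ inside the sign. Only cells meeting $u^\perp$ cause an error, so the error is $O(\delta)$ uniformly in $u$. Finally, each $\operatorname{sign}\langle u_E(x),v\rangle$ is a step sum in $x$. ∎

**Lemma C.2.** *Let $F(t,s)$ be a signed sum of at most $K$ indicators of products of intervals in a finite grid. Then $\{F>0\}$ is a disjoint union of $2\lceil2\sqrt K\rceil$ possibly empty sets $\{1\le\tau(t)+\theta(s)\le K\}$, with $\tau,\theta$ integer-valued.*

*Proof.* Call $(t+\frac12,s+\frac12)$ a *corner* if

$$F(t+1,s+1)-F(t+1,s)-F(t,s+1)+F(t,s)\ne0.$$

There are at most $4K\le n^2$ corners, where $n=\lceil2\sqrt K\rceil$.

Sort the corners by first coordinate and cut vertically through every $n$th one. This gives at most $n+1$ slabs, each with fewer than $n$ interior corners. Form horizontal strips in the same way. Cut each intersection of a slab and a strip horizontally through its interior corners.

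Every slab and every strip now contains at most $2n$ cells. No cell has an interior corner, so on each cell $F=\alpha(t)+\beta(s)$ with $\alpha,\beta$ integer-valued.

View the cells as edges of a bipartite multigraph between slabs and strips. By König's edge-coloring theorem, they fall into $2n$ classes, each using distinct slabs and distinct strips.

Number the cells of one class $1,\dots,l$. Put $\tau=\alpha_i+iW$ on the $t$-range of cell $i$, and $\theta=\beta_i-iW$ on its $s$-range. Give both functions the value $(l+1)W$ elsewhere. For a large integer $W$, the sum $\tau+\theta$ equals $F$ on these cells and lies outside $[1,K]$ off them. Since $F\le K$, the claim follows. ∎

**Lemma C.3.** *Let $f_1,\dots,f_J\ge0$ vanish off $X$ and sum to at least $1$ on $X$, almost everywhere. Suppose each is a signed sum of at most $C$ functions $\operatorname{clip}(g)$ with $g\in\mathcal S$. Then $r(\mathcal C)\le2CJT+1$, where $T=2dC+d+2$.*

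*Proof.* Let $\gamma=1/(4JT)$. Replace every $g$ by a step sum within $\gamma/C$ of it on $[-3,3]^d$. The resulting functions $\tilde f_j$ are within $\gamma$ of $f_j$ on this cube. They are locally constant off a finite union $Z$ of hyperplanes. None of this depends on the dataset.

We need one observation. For generic vectors $v_1,\dots,v_l$, there is $\delta>0$ such that, for every $x$, at most $d$ of the points $x+v_i$ lie within $\delta$ of $Z$. Indeed, the normals of any $d+1$ hyperplanes of $Z$, with repetition allowed, have a linear dependence. Take the corresponding combination of the signed distances of $d+1$ of the points to these hyperplanes. It does not depend on $x$, and it is generically nonzero.

Fix a dataset, and choose $\varepsilon<1$ below its distance to the polytope boundaries. Choose generic $v_1,\dots,v_T$ of norm less than $\varepsilon$, with constant $\delta$. Next choose generic $v_{tj}$, for $t\in[T]$ and $j\in[J]$, of norm less than $\varepsilon$ and with $|v_{tj}-v_t|<\delta/2$. Let $\delta'<\delta/2$ be a constant for this second family.

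Obtain $\hat f_j$ from $\tilde f_j$ by replacing each $\mathbf 1_{\{\ell>0\}}$, where $\ell$ has unit gradient, by $\operatorname{clip}(\frac12+\ell/(2\delta'))$. Put

$$\Sigma(x)=\sum_{t,j}\hat f_j(x+v_{tj}).$$

Let $x\in[-2,2]^d$ be a data point. All terms have absolute value at most $C$. All but at most $d$ of them are evaluated farther than $\delta'$ from $Z$, where $\hat f_j=\tilde f_j$. So if $x\in\mathcal X_-$, then $\Sigma(x)\le dC+\frac14$.

Suppose $x\in\mathcal X_+$. For at least $T-d$ values of $t$, the point $x+v_t$ is farther than $\delta$ from $Z$. For such $t$, all points $x+v_{tj}$ lie in one component of the complement of $Z$ and are farther than $\delta'$ from $Z$. Their terms sum to at least $1-J\gamma$. Hence

$$\Sigma(x)\ge T-d-dC-\tfrac14=dC+\tfrac74.$$

Since $|\Sigma|\le CJT$ everywhere, the network $\Sigma-(dC+1)-CJT\,\sigma(b)$ classifies the whole dataset. It has at most $2CJT+1$ second-layer neurons, and its first-layer width does not depend on the dataset. ∎

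**Lemma C.4.** *Suppose $\mathcal C$ displays a matrix on $Y\times U$. For every $N$ there is a finite dataset of $\mathcal C$ such that any $N$ first-layer neurons have split output matrices on some common grid contained in the dataset.*

*Proof.* Let $T=dN\max\{|Y|,|U|\}+1$. Choose $\xi_1,\dots,\xi_T\in\mathbb R^{d_1}$ and $\zeta_1,\dots,\zeta_T\in\mathbb R^{d_2}$ in general position, all of norm less than $\eta$. For affine functions $\alpha$ on $\mathbb R^{d_1}$ and $\beta$ on $\mathbb R^{d_2}$, set

$$\|\alpha\|=\max_{y,t}|\alpha(y+\xi_t)|,\qquad \|\beta\|=\max_{u,t}|\beta(u+\zeta_t)|.$$

For fixed $y$, the maximum over any $d_1+1$ indices $t$ is also a norm on affine functions, and likewise for $u$ with $d_2+1$ indices. By equivalence of norms there is $c\in(0,1)$ such that:

- for all $\alpha$ and $y$, at most $d_1$ indices $t$ have $|\alpha(y+\xi_t)|<c\|\alpha\|$;
- for all $\beta$ and $u$, at most $d_2$ indices $t$ have $|\beta(u+\zeta_t)|<c\|\beta\|$.

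The dataset is the union of the grids with shifts $\xi_t,\zeta_{t'}$ and scales $\rho\in\{1,c^2,\dots,c^{2N}\}$.

Write each neuron as $\sigma(\alpha(x')+\beta(x''))$, where $x=(x',x'')$ and $\beta$ is linear. By the choice of $T$, there are shifts $\xi,\zeta$ such that

$$|\alpha(y+\xi)|\ge c\|\alpha\|,\qquad |\beta(u+\zeta)|\ge c\|\beta\|$$

for all $N$ neurons and all $y,u$.

For each neuron, at most one of the $N+1$ scales satisfies $c\|\alpha\|<\rho\|\beta\|<\|\alpha\|/c$. Choose a scale that satisfies this for no neuron.

If $\rho\|\beta\|\le c\|\alpha\|$, the term with $\alpha$ dominates on the whole grid. The neuron's output is then

$$\mathbf 1_{\{\alpha(y+\xi)>0\}}\,\big(\alpha(y+\xi)+\rho\,\beta(u+\zeta)\big),$$

which is affine in $u$ for each $y$. Otherwise $\|\alpha\|\le c\rho\|\beta\|$, the term with $\beta$ dominates, and the output is affine in $y$ for each $u$. In both cases the output matrix is split. ∎
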